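# Non-negative Unbiased Risk Estimation in I.I.D. Multiple Instance Learning: The Role of Coprime Bag Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In *multiple instance learning* (MIL) with i.i.d. instances and a known class prior, the instance-level risk has an unbiased estimator that uses only bag labels. That estimator can be negative, and flexible classifiers exploit this. We determine how far the defect can be repaired by any unbiased estimator. We consider a fixed number of bags, positive bags of size at least two, and a class of losses that includes the 0–1, sigmoid-square, hinge and cross entropy losses. A non-negative unbiased estimator exists for large samples if and only if the loss on the positive class is bounded and the sizes of the positive bags have greatest common divisor $g=1$. If that loss is unbounded, every unbiased estimator is unbounded below. If it is bounded and $g>1$, the best attainable lower bound on the estimator is

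$$-\left(1+\frac{4q\sin^2(\pi/g)}{(1-q)^2}\right)^{-N/2+o(N)},$$

provided that the number of bags of each size grows and at least $qN/(1-q)$ negative instances are available. Here $q$ is the prior of the negative class and $N$ is the number of instances in positive bags.

## 1 Introduction

In MIL, instances are grouped into bags, and only the bags are labeled. A bag is positive when it contains a positive instance [Dietterich et al., 1997]. Peng and Zhang [2019] showed that the instance-level risk can nevertheless be estimated without bias if the instances are i.i.d. and the class prior is known. They also gave a uniform deviation bound for bounded losses.

Their estimator subtracts one empirical loss from another, so it can be negative although the risk cannot. They observed that with the cross entropy loss a network drives it far below zero and overfits. They therefore use a bounded loss. The fact that every positive bag contains a positive instance enters their method separately, through a penalty.

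This leaves two questions. Is boundedness needed by every unbiased estimator, or only by theirs? And can the bag structure be used inside the estimator, to remove the negative values without introducing bias?

We answer both. The second answer depends on the arithmetic of the bag sizes. Bags of sizes 2 and 3 admit a non-negative unbiased estimator, while no number of bags of sizes 2 and 4 does. Our contributions, for a known prior, positive bags of size at least two, and losses satisfying (1) below, are the following.

- We prove two obstructions that apply to all unbiased estimators at all fixed sample sizes: an unbounded loss on the positive class, and a common divisor of the bag sizes (Theorem 1).
- We prove that there are no others. When both are absent, we construct a non-negative unbiased estimator for large samples (Theorem 2). The criterion also holds when the number of positives in a bag is uniform, as in the experiments of Peng and Zhang.
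- For i.i.d. instances, a bounded loss and a common divisor, we find the exact exponential rate at which the negative part can vanish, given enough negative instances (Theorem 3).

Section 5 gives a closed-form example that uses four positive bags.

## 2 Related Work

Blum and Kalai [1998] reduced MIL with i.i.d. instances to learning with one-sided noise. Sabato and Tishby [2012] analyzed bag-level learning for general hypothesis classes. The estimator of Peng and Zhang is the risk rewrite of positive-unlabeled learning [du Plessis et al., 2014] with the two classes exchanged.

Negative empirical risk is a recurring problem of such rewrites. Kiryo et al. [2017] and Lu et al. [2020] correct the negative part, at the price of a bias. Yoshida et al. [2021] obtain lower-bounded proper losses by changing the loss. The rewrite of Wei et al. [2023] covers MIL and has non-negative weights, but these are posterior probabilities that must themselves be estimated. To our knowledge, neither an exactly unbiased non-negative estimator for our setting nor a criterion for its existence was known.

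In statistics, Jacob and Thiery [2015] study non-negative unbiased estimation of a function of a mean, building on Bernoulli factories [Keane and O'Brien, 1994]. Haber and Malinovsky [2020] show that in several group testing models no unbiased estimator of the prevalence stays in the parameter space.

We borrow three tools from real algebra and prove the versions we need. Lemma 1 combines the positivity theorem of Pólya [1928], used for coin simulation by Mossel and Peres [2005], with a penalty argument as in Schweighofer [2002]. Lemma 2 uses a Bézout identity with positive coefficients, as in Kuhlmann et al. [2005].

## 3 Preliminaries and Problem Statement

### 3.1 Loss Functions

A classifier $f$ gives each instance a score $w=f(x)$. The measurable losses $\ell_y(w)=L(w,y)$ take values in $[0,\infty)$. We assume throughout that

$$\inf\ell_0=\inf\ell_1=0,\qquad c_0:=\inf(\ell_0+\ell_1)>0,\qquad c_1:=\sup\min(\ell_0,\ell_1)<\infty. \tag{1}$$

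The 0–1, hinge and cross entropy losses satisfy (1). So does the square loss of a sigmoid output, which Peng and Zhang use.

Let $q\in(0,1)$ be the known prior of the negative class, and put $p=1-q$. Let $P_0,P_1$ be the unknown, arbitrary laws of the score in the two classes. The instance-level risk is

$$R=q\,\mathbb E_0\ell_0+p\,\mathbb E_1\ell_1 .$$

### 3.2 Multiple Instance Learning

We condition on the sizes and labels of the bags. The negative bags supply $m$ independent draws from $P_0$. There are also $n_r\ge1$ independent positive bags of each size $r$ in a finite nonempty set $\mathcal S\subset\{2,3,\dots\}$. Put

$$N=\sum_{r\in\mathcal S} rn_r,\qquad g=\gcd\mathcal S .$$

We exclude $r=1$ because a bag of size one is a labeled instance.

A positive bag of size $r$ contains $k$ positives with known probability $\mu_r(k)>0$, for $1\le k\le r$, at uniformly random positions. Given the labels, the scores are independent with laws $P_0$ and $P_1$. Let $\kappa_r\in(0,1)$ be the expected fraction of positives in the bag. Two cases are of main interest.

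- **Model I** (i.i.d. instances): $\mu_r(k)=\binom rk p^kq^{r-k}/(1-q^r)$.
- **Model U** (the law in the experiments of Peng and Zhang): $\mu_r(k)=1/r$.

Define

$$D_r(\alpha,\beta)=\sum_{k=1}^r\mu_r(k)\,\beta^{k-1}\alpha^{r-k},\qquad Z=\{b\in\mathbb C: D_r(1,b)=0\text{ for all }r\in\mathcal S\}.$$

In Model I we have $bD_r(1,b)=((q+pb)^r-q^r)/(1-q^r)$. Hence

$$Z=\{q(\zeta-1)/p:\ \zeta^g=1,\ \zeta\ne1\},$$

and all these roots are simple. In Model U, $Z=\{\zeta:\zeta^g=1,\ \zeta\neq1\}$. **In both models, $Z$ is empty exactly when $g=1$.**

### 3.3 The Deficit of Unbiased Risk Estimation

An estimator $T$ is a real function of all the scores in the sample. It is *unbiased* if $\mathbb ET=R$ for all $P_0,P_1$ with $R<\infty$. Define the *deficit*

$$\delta=\inf_{T\text{ unbiased}}\ \sup_{\text{scores}}\ \max(-T,0).$$

A classifier that can assign arbitrary scores to the training points can push any unbiased objective down to $-\delta$, or arbitrarily close to it, whenever $\delta>0$.

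For comparison, let $\kappa_+=\sum_r rn_r\kappa_r/N$. Write $\bar\ell^{\,+}$ and $\bar\ell^{\,-}$ for averages over the instances in positive and negative bags. The linear unbiased estimator is

$$T_{\rm lin}=q\,\bar\ell_0^{\,-}+\frac p{\kappa_+}\left(\bar\ell_1^{\,+}-(1-\kappa_+)\,\bar\ell_1^{\,-}\right).$$

This is the estimator of Peng and Zhang when the expected fraction of positives in the whole sample is $p$. By (1), its infimum is at most $-pc_0(1-\kappa_+)/\kappa_+$, however large the sample is.

## 4 Methodology

### 4.1 Two Obstructions for All Unbiased Estimators

For $g>1$ put

$$\Lambda=\frac{|1-qe^{2\pi i/g}|}{p}=\left(1+\frac{4q\sin^2(\pi/g)}{p^2}\right)^{1/2}>1 .$$

**Theorem 1.** *The following hold for all $m$ and $(n_r)$.*

*(a) If $\ell_1$ is unbounded, then $\delta=\infty$.*

*(b) If $Z\neq\emptyset$, then $\delta>0$. In Model I with $g>1$,*

$$\delta\ \ge\ \frac{2c_0\,q\sin(\pi/g)}{1+\Lambda^N}.$$

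*Proof.* Let $T$ be unbiased with $T\ge-d$, where $0\le d<\infty$.

(a) Fix a score $w$, and take $w_*\ne w$ with $\ell_1(w_*)>c_1$. Then $\ell_0(w_*)\le c_1$. Let $P_0$ and $P_1$ put mass $s$ and $t$, respectively, on $w_*$, and the rest on $w$.

Let $T_0$ be the value of $T+d$ when all scores equal $w$. Unbiasedness at $s=t=0$ gives $T_0=q\ell_0(w)+p\ell_1(w)+d$. Let $T_i\ge0$ be the value of $T+d$ when only instance $i$ has score $w_*$. Let $k_i\le\kappa_{\max}:=\max_r\kappa_r<1$ be the probability that instance $i$ is positive.

Differentiating $\mathbb ET=R$ in $t$ and in $s$ at the origin gives

$$\sum_i k_i(T_i-T_0)=p\big(\ell_1(w_*)-\ell_1(w)\big),\qquad \sum_i(1-k_i)(T_i-T_0)=q\big(\ell_0(w_*)-\ell_0(w)\big).$$

Since $(1-\kappa_{\max})k_i\le1-k_i$, it follows that

$$(1-\kappa_{\max})\,p\big(\ell_1(w_*)-\ell_1(w)\big)\ \le\ \sum_i(1-k_i)T_i\ \le\ qc_1+(m+N)T_0 .$$

The right side does not depend on $w_*$. So $\ell_1$ is bounded.

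(b) Take scores $w_0\ne w_1$. Let $P_0$ be concentrated on $w_0$. Let $P_1$ put mass $b$ on $w_0$ and $1-b$ on $w_1$. The risk is

$$R(b)=R(0)+pb\big(\ell_1(w_0)-\ell_1(w_1)\big),\qquad R(0)=q\ell_0(w_0)+p\ell_1(w_1).$$

For a positive bag of size $r$, let $\pi_{r,J}(b)$ be the probability that the score $w_1$ occupies exactly the positions in $J$. This is a polynomial in $b$. We have $\pi_{r,\emptyset}(b)=bD_r(1,b)$, and $\pi_{r,J}(0)>0$ for $J\neq\emptyset$. Unbiasedness says that

$$R(b)+d=\sum_{(J_j)}\big(T(J_1,J_2,\dots)+d\big)\prod_j\pi_{r_j,J_j}(b), \tag{2}$$

where $j$ runs over the positive bags. Both sides are polynomials, so (2) holds for all complex $b$.

Take $b_*\in Z$. It is nonzero because $D_r(1,0)=\mu_r(1)>0$. At both $b=0$ and $b=b_*$, every term of (2) with an empty $J_j$ vanishes. Put

$$\lambda=\max_{r\in\mathcal S,\ J\neq\emptyset}\big|\pi_{r,J}(b_*)/\pi_{r,J}(0)\big|^{1/r}.$$

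The coefficients $T+d$ are non-negative, so $|R(b_*)+d|\le\lambda^N(R(0)+d)$. Hence

$$p|b_*|\,|\ell_1(w_0)-\ell_1(w_1)|\le(1+\lambda^N)(R(0)+d).$$

Let $\ell_0(w_0)\to0$ and $\ell_1(w_1)\to0$. By (1), we obtain $d\ge p|b_*|c_0/(1+\lambda^N)>0$.

In Model I, for $J\ne\emptyset$,

$$\pi_{r,J}(b)=\frac{(p(1-b))^{|J|}(q+pb)^{r-|J|}}{1-q^r}.$$

Choose $b_*$ with $q+pb_*=qe^{2\pi i/g}$. Then $|\pi_{r,J}(b_*)/\pi_{r,J}(0)|=\Lambda^{|J|}$, so $\lambda=\Lambda$. Finally, $p|b_*|=2q\sin(\pi/g)$. ∎

**Remark 1.** Both arguments use distributions on two points. Allowing $T$ to see the instances as well as their scores therefore does not help.

### 4.2 A Non-negative Unbiased Estimator

**Theorem 2.** *Suppose that $M=\sup\ell_1<\infty$ and $Z=\emptyset$. There is an $n_0$, depending only on $q$, $(\mu_r)$ and $M/c_0$, such that a non-negative unbiased estimator exists whenever $m\ge n_0$ and $\min_r n_r\ge n_0$.*

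Together with Theorem 1, this gives the full criterion.

**Corollary 1.** *In Models I and U, a non-negative unbiased estimator exists for some sample size if and only if $\ell_1$ is bounded and $g=1$.*

The proof uses a calculus of non-negative estimators. A *kernel* for a quantity $F(P_0,P_1)$ is a bounded function of finitely many negative instances and positive bags whose mean is $F$ for all $P_0,P_1$. Its *cost* is the vector counting the negative instances and the bags of each size that it reads. Write $F\succeq G$ if $F-G$ has a non-negative kernel.

Kernels can be added on shared data, so the cost of a sum is the coordinatewise maximum. They can be multiplied on disjoint data, in which case costs add. Thus $\succeq$ is transitive and is preserved by addition and by multiplication by any $F\succeq0$.

Fix a measurable function $\varphi$ from scores to $[0,1]$, and put

$$\alpha=\mathbb E_0\varphi,\qquad a=1-\alpha,\qquad \beta=\mathbb E_1\varphi .$$

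Clearly $\alpha\succeq0$ and $a\succeq0$. The product $\prod_i\varphi(w_i)$ over a positive bag of size $r$ shows that

$$\beta D_r(\alpha,\beta)\succeq0. \tag{3}$$

The average of $\varphi$ over such a bag has mean $(1-\kappa_r)\alpha+\kappa_r\beta$. So $\beta$ has a signed kernel, and hence so does every polynomial in $\alpha,\beta$.

With $\kappa=\min_r\kappa_r$, define the compact set

$$\Omega=\{(\alpha,\beta):0\le\alpha\le1,\ \beta\ge0,\ (1-\kappa)\alpha+\kappa\beta\le1\}.$$

**Lemma 1.** *Let $A$ be a real polynomial that is positive on $\Omega$, and let $r\in\mathcal S$. Then $A(\alpha,\beta)\succeq0$. The kernel reads only negative instances and bags of size $r$. It is a polynomial in the values of $\varphi$, and this polynomial does not depend on $\varphi$.*

*Proof.* Replace each score $w_i$ by an independent bit $B_i$ with mean $\varphi(w_i)$. Let $\pi=(\pi_0,\dots,\pi_r)$ be the law of the number of zero bits in a positive bag.

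Let $\Delta$ be the product of $[0,1]$ with the simplex of all probability vectors $\pi$. Define on $\Delta$ the polynomials

$$\tilde\beta=\frac1{\kappa_r}\Big(\sum_s\pi_s\frac{r-s}r-(1-\kappa_r)\alpha\Big),\qquad \Psi=\sum_s\pi_s(-\tilde\beta)^s(1-\tilde\beta)^{r-s}.$$

At the true $(\alpha,\pi)$ we have $\tilde\beta=\beta$ and

$$\Psi=\mathbb E\prod_{i=1}^r(B_i-\beta)=0 .$$

Indeed, given the labels the factors are independent, and at least one belongs to a positive instance and has mean zero.

At any point of $\Delta$ with $\tilde\beta<0$ we have $\Psi>0$. Also $(1-\kappa_r)\alpha+\kappa_r\tilde\beta\le1$ on $\Delta$, which implies the same inequality with $\kappa$ in place of $\kappa_r$. Hence $\Psi=0$ implies $(\alpha,\tilde\beta)\in\Omega$. By compactness, the polynomial

$$F=A(\alpha,\tilde\beta)+C\Psi^2$$

is positive on $\Delta$ for large $C$. At the true parameters it equals $A(\alpha,\beta)$.

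Take $t$ negative instances and $t$ bags. Estimate each monomial of $F$ without bias by the usual ratio of falling factorials of counts. This differs from the same monomial in the empirical frequencies by $O(1/t)$, uniformly in the data. The empirical frequencies lie in $\Delta$, so the resulting estimator of $F$ is positive for large $t$. Finally, average it over the bits. ∎

Lemma 1 gives $\beta+\epsilon\succeq0$ for every fixed $\epsilon>0$. The difficulty is to remove $\epsilon$. Let $\mathcal I$ be the ideal of $\mathbb R[\alpha,\beta]$ generated by $a$ and the $D_r$, $r\in\mathcal S$.

**Lemma 2.** *If $W\in\mathcal I$ is positive on $\Omega$, then $\beta W+ca\succeq0$ for every $c>0$.*

*Proof.* Put $D_0=a$ and write $W=\sum_jU_jD_j$, with $j\in\{0\}\cup\mathcal S$. Each $D_j$ is non-negative on $\Omega$. Their sum is positive there, since $a=0$ implies $D_r\ge\mu_r(1)$.

Choose $\gamma>0$ so that $H=\gamma\sum_jD_j$ takes values in $(0,1)$ on $\Omega$. The identity $1=H\sum_{i<k}(1-H)^i+(1-H)^k$ gives

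$$W=\sum_jA_jD_j,\qquad A_j=\gamma W\sum_{i<k}(1-H)^i+(1-H)^kU_j .$$

On $\Omega$, the first term of $A_j$ is at least $\gamma\min W$, and the second tends to zero uniformly. So all $A_j$ are positive on $\Omega$ for large $k$. Now

$$\beta W+ca=\sum_{r\in\mathcal S}A_r\cdot\beta D_r+a\,(c+\beta A_0),$$

and every factor is $\succeq0$ by (3) or Lemma 1. ∎

The next lemma passes from $\beta+ca$ to the risk. It is proved in Appendix A.

**Lemma 3.** *Let $M=\sup\ell_1<\infty$, $\varphi=\min(1,2\ell_1/c_0)$ and $c=\min(1,q/p)$. Suppose that $\beta+ca+\epsilon\succeq0$ for a constant $\epsilon\ge0$. Then there is an unbiased estimator $T\ge-c_0\epsilon/2$ of $R$. Its cost exceeds that of the given kernel by an amount depending only on $q$, $(\mu_r)$ and $M/c_0$.*

*Proof of Theorem 2.* Modulo $a$, the polynomial $D_r$ equals $D_r(1,\beta)$. These univariate polynomials have no common complex root, so $1\in\mathcal I$ by Bézout's identity. Apply Lemma 2 with $W=1$, and then Lemma 3 with $\epsilon=0$. ∎

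**Remark 2.** For the 0–1 loss, a non-negative unbiased estimator must vanish whenever the predictions satisfy all the bag constraints. Such a pattern of predictions has positive probability under a distribution with zero risk. The estimator therefore reflects these constraints without a separate penalty.

### 4.3 The Exact Exponent with a Common Divisor

When $g>1$, the exponent in Theorem 1(b) is attained. The proof is in Appendix B.

**Theorem 3.** *Consider Model I with $g>1$ and bounded $\ell_1$. For every $\eta\in(0,1)$ there are constants $n_0,C$, depending on $\eta$, $q$, $\mathcal S$ and the loss, such that*

$$\delta\le C\,\Lambda^{-(1-\eta)\min(N,\ pm/q)}$$

*whenever $m\ge n_0$ and $\min_rn_r\ge n_0$. In particular, if $\min_r n_r\to\infty$ and $m\ge qN/p$, then*

$$\delta=\Lambda^{-N+o(N)}.$$

The rate per instance depends on the bag sizes only through $g$, and it does not depend on the loss. For $g=2$ it gives $\delta=\big(p/(1+q)\big)^{N+o(N)}$.

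### 4.4 Consistency

The new estimator also satisfies a uniform deviation bound, which improves as the risk decreases.

**Corollary 2.** *In Theorem 2, suppose that scores are real and that both losses are bounded and Lipschitz. Let $\mathcal F$ have sup-norm covering numbers $\mathcal N(\epsilon)$. Let $T$ be the average of the estimator of Theorem 2 over $t=\lfloor\min(m,\min_r n_r)/n_0\rfloor\ge1$ disjoint blocks of data. For any $\epsilon>0$ and $\xi\in(0,1)$, with probability at least $1-\xi$, every $f\in\mathcal F$ satisfies*

$$|T(f)-R(f)|\le C\Big(\sqrt{R(f)\,\Gamma}+\Gamma\Big),\qquad \Gamma=\epsilon+\frac{\log(2\mathcal N(\epsilon)/\xi)}t .$$

*The constant $C$ depends only on $q$, $(\mu_r)$ and the loss.*

*Proof.* The block estimator is a fixed polynomial in the values of $\ell_0,\ell_1$ and $\varphi$. It is therefore Lipschitz in the scores and takes values in some interval $[0,K]$. Its variance is at most $KR(f)$. Apply Bernstein's inequality and a union bound on an $\epsilon$-net. Passing from the net to $\mathcal F$ changes $T$ and $R$ by $O(\epsilon)$. ∎

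In contrast, under the 0–1 loss $T_{\rm lin}$ has standard deviation of order $N^{-1/2}$ even for a perfect classifier, because the number of positives in each bag is random.

## 5 An Explicit Example

Take Model I with $\mathcal S=\{2,3\}$ and $q^2\ge1/2$. Let $\ell_0+\ell_1=1$, as for the 0–1 and sigmoid losses. With $\varphi=\ell_1$, put $u=q\alpha+p\beta$ and $v=q\alpha$. Then $R=(u-v)+(q-v)$, and expansion verifies the identity

$$\begin{aligned}q^2(1+q)R={}&(1-u)(u^3-v^3)+\big[q^2-u(1-u)\big](u^2-v^2)\\&+(q-v)\Big\{q^2(1+q)+(u-v)\big[(1-u)(q+v)+q^2\big]\Big\}.\end{aligned}\tag{4}$$

For a negative score $w$ and a positive bag $(w_1,w_2)$, the statistics

$$\hat v=q\varphi(w)\in[0,q],\qquad \hat u=q^2\varphi(w)+(1-q^2)\frac{\varphi(w_1)+\varphi(w_2)}2\in[0,1]$$

are unbiased for $v$ and $u$. When they use the same $w$, we have $\hat u-\hat v\ge-pq$. Estimate the factors of each product in (4) on disjoint data, as follows.

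- Estimate $u^r-v^r$ by $(1-q^r)\prod_i\varphi(w_i)\ge0$, from one positive bag of size $r$.
- Estimate $u(1-u)$ by $\frac12[\hat u(1-\hat u')+\hat u'(1-\hat u)]$, with an independent copy $\hat u'$. This is at most $\frac12\le q^2$.
- Estimate $u-v$ by $\hat u-\hat v$, and each remaining $u$ or $v$ by a fresh copy of $\hat u$ or $\hat v$. The estimate of the braces is then at least $q^2(1+q)-pq(2q+q^2)=q^2(q^2+2q-1)>0$.

Dividing by $q^2(1+q)$ gives a non-negative unbiased estimator of $R$. It uses **three positive bags of size 2, one of size 3, and four negative instances**. By Theorem 1, no such estimator exists at any sample size if size 3 is replaced by size 4.

## 6 Conclusion

For i.i.d. instances, a known prior, losses satisfying (1) and positive bags of size at least two, we determined when an unbiased instance-level risk estimator can be non-negative. Every such estimator needs a bounded loss on the positive class. For bounded losses, the constant deficit of the linear estimator can be made exponentially small, and it can be removed exactly when the bag sizes have no common divisor.

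Two quantitative questions remain. We have not estimated $n_0$ or the constant in Corollary 2 for general bag sizes, and the general construction may make them very large. Also, our bounds on the exponent match only when $m\ge qN/p$. We make no claim about empirical performance.

## References

- A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning* 30, 1998.
- T. Dietterich, R. Lathrop and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence* 89, 1997.
- M. du Plessis, G. Niu and M. Sugiyama. Analysis of learning from positive and unlabeled data. *NIPS*, 2014.
- G. Haber and Y. Malinovsky. On the construction of unbiased estimators for the group testing problem. *Sankhyā A* 82, 2020.
- P. Jacob and A. Thiery. On nonnegative unbiased estimators. *Annals of Statistics* 43, 2015.
- M. Keane and G. O'Brien. A Bernoulli factory. *ACM TOMACS* 4, 1994.
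- R. Kiryo, G. Niu, M. du Plessis and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. *NIPS*, 2017.
- S. Kuhlmann, M. Marshall and N. Schwartz. Positivity, sums of squares and the multi-dimensional moment problem II. *Advances in Geometry* 5, 2005.
- N. Lu, T. Zhang, G. Niu and M. Sugiyama. Mitigating overfitting in supervised classification from two unlabeled datasets: A consistent risk correction approach. *AISTATS*, 2020.
- E. Mossel and Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica* 25, 2005.
- M. Peng and Q. Zhang. Address instance-level label prediction in multiple instance learning. arXiv:1905.12226, 2019.
- G. Pólya. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich* 73, 1928.
- S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR* 13, 2012.
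- M. Schweighofer. An algorithmic approach to Schmüdgen's Positivstellensatz. *Journal of Pure and Applied Algebra* 166, 2002.
- Z. Wei et al. A universal unbiased method for classification from aggregate observations. arXiv:2306.11343, 2023.
- S. Yoshida, T. Takenouchi and M. Sugiyama. Lower-bounded proper losses for weakly supervised classification. *ICML*, 2021.

## A Proof of Lemma 3

By (1), $M\ge c_0$. Put

$$\theta=\frac{\ell_1-c_0\varphi/4}{M},\qquad \nu=\frac{c_0}{4M},\qquad \alpha'=\mathbb E_0\theta,\qquad\beta'=\mathbb E_1\theta .$$

Then $\nu\varphi\le\theta\le\varphi$ and $\ell_0\ge c_0(1-\varphi)/2$. Lemma 1 and (3) apply to $\theta$ as well as to $\varphi$. Define

$$v=\beta+ca+\epsilon\succeq0,\qquad V=v+a+\epsilon\succeq a .$$

Fix $r\in\mathcal S$. We first show that $\beta'\succeq-\eta V$ for every $\eta>0$.

**Step 1: the bound with a large constant.** On a positive bag of size $r$, consider the non-negative statistic $\theta(w_1)\prod_{i\ge2}\varphi(w_i)$. If a position other than the first is positive, the conditional mean contains a factor $\beta$. Separating the remaining case gives

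$$\alpha^{r-1}\beta'+\beta Q\succeq0$$

for a fixed polynomial $Q(\alpha,\beta,\alpha',\beta')$. This polynomial has a bounded kernel, so $-K\preceq Q\preceq K$ for a constant $K$. Therefore

$$\alpha^{r-1}\beta'\succeq-vQ+(ca+\epsilon)Q\succeq-KV .$$

Lemma 1 gives $\beta'+1\succeq0$. Also $0\preceq1-\alpha^{r-1}\preceq(r-1)a$. Hence $(1-\alpha^{r-1})\beta'\succeq-ra$, and

$$\beta'\succeq-(K+r)V. \tag{5}$$

**Step 2: shrinking the constant.** Write $D'=D_r(\alpha',\beta')$ and $c'=\mu_r(1)\nu^{r-1}/2$. Lemma 1 and the relation $\alpha'\succeq\nu\alpha\succeq0$ give

$$D'+c'\succeq\mu_r(1)\alpha'^{\,r-1}\succeq2c'\alpha^{r-1}\succeq2c'\big(1-(r-1)a\big).$$

Since $2c'\le1$, we get $D'+ra\succeq c'$.

For small $\gamma>0$, the quantity $Y=1-\gamma(D'+ra)$ therefore satisfies $0\preceq Y\preceq\rho$, where $\rho=1-\gamma c'\in(0,1)$. For every $k$,

$$\beta'=\gamma\sum_{i<k}Y^i\big(\beta'D'+ra\beta'\big)+Y^k\beta' .$$

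We have $\beta'D'\succeq0$ by (3), and $\beta'\succeq-\xi$ for any $\xi>0$ by Lemma 1. Using (5) and $0\preceq Y^i\preceq\rho^i$, we obtain

$$\beta'\succeq-\frac{r\xi}{c'}\,a-(K+r)\rho^kV\succeq-\eta V$$

when $\xi$ is small and $k$ is large.

**Step 3: the risk.** Decompose

$$R=q\,\mathbb E_0\Big[\ell_0-\frac{c_0}2(1-\varphi)\Big]+\Big(\frac{qc_0}2a+\frac{pc_0}4\beta\Big)+pM\beta' .$$

The first term has a non-negative, possibly unbounded, unbiased estimator on one negative instance. Put $\sigma=c_0\min(p,q)/4$. Since $c\le q/p$,

$$\frac{qc_0}2a+\frac{pc_0}4\beta\ \succeq\ \frac{pc_0}4(v-\epsilon)+\frac{qc_0}4a\ \succeq\ \sigma V-\frac{c_0\epsilon}2 .$$

Taking $\eta=\sigma/(pM)$ in Step 2 gives an unbiased estimator $T\ge-c_0\epsilon/2$.

Every product in the construction uses the kernel of $v$ at most once. The costs of all other factors depend only on $q$, $(\mu_r)$ and $M/c_0$. ∎

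## B Proof of Theorem 3

Take $\varphi$ and $c$ as in Lemma 3. We show that $\beta+ca+\epsilon\succeq0$ for an exponentially small $\epsilon$.

**Step 1: a small polynomial congruent to 1.** Fix $r\in\mathcal S$ and an integer $k\ge1$. The statistic $p^{-r}(1-q^r)\prod_i(1-\varphi(w_i))$ on a positive bag is a non-negative kernel for

$$G_r=\frac{(p(1-\beta)+qa)^r-(qa)^r}{p^r}.$$

So $\Theta=G_r^k\,\alpha^{\lceil krq/p\rceil}\succeq0$, at a cost of $k$ bags of size $r$ and $\lceil krq/p\rceil$ negative instances.

In Model I every $\kappa_r=p/(1-q^r)$ exceeds $p$. Hence $q\alpha+p\beta\le1$ on $\Omega$. Both $p(1-\beta)+qa$ and $qa$ therefore lie in $[0,p+qa]$, and

$$|\Theta|\le\Big((1+qa/p)(1-a)^{q/p}\Big)^{rk}\le1\quad\text{on }\Omega .$$

Modulo $\mathcal I$ we have $\Theta\equiv(1-\beta)^{rk}$. The ideal $\mathcal I$ contains the greatest common divisor of the polynomials $D_s(1,\beta)$, $s\in\mathcal S$, which is $\prod_{b\in Z}(\beta-b)$. Moreover, $|1-b|\ge\Lambda$ for every $b\in Z$.

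Let $e(\beta)$ be the polynomial of degree at most $g-2$ that interpolates $(1-b)^{-rk}$ on $Z$. It is real because $Z$ is closed under conjugation. Its coefficients are $O(\Lambda^{-rk})$, and $\Theta e\equiv1$ modulo $\mathcal I$. In this step, constants do not depend on $k$.

The polynomial $e$ has a kernel of bounded cost with absolute value $O(\Lambda^{-rk})$. By Lemma 1, $a+D_r\succeq c''$ for some constant $c''>0$. So for a large constant $C_1$,

$$E=e+C_1\Lambda^{-rk}(a+D_r)\succeq0$$

at bounded cost, using no bags of other sizes. Also $E\equiv e$ modulo $\mathcal I$.

The product $X_r=\Theta E$ therefore satisfies

$$X_r\succeq0,\qquad1-X_r\in\mathcal I,\qquad|X_r|<\rho_r:=C_2\Lambda^{-rk}\ \text{ on }\Omega .$$

Its kernel reads at most $k+C_3$ bags of size $r$, at most $(k+C_3)rq/p$ negative instances, and nothing else.

Now fix $k$ so large that, for all $r\in\mathcal S$,

$$\rho_r\le\min\big(1/2,\ \Lambda^{-(1-\eta)r(k+C_3)}\big). \tag{6}$$

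Lemmas 1 and 2 then give

$$\rho_r-X_r\succeq0,\qquad\beta(1-X_r)+\frac c2a\succeq0, \tag{7}$$

at costs that depend on $k$ but not on the sample size.

**Step 2: telescoping.** Let $X^{(1)},\dots,X^{(j)}$ be any sequence of the polynomials $X_r$, with corresponding bounds $\rho^{(1)},\dots,\rho^{(j)}$. Put

$$\Pi_i=X^{(1)}\cdots X^{(i)},\qquad \epsilon_i=\rho^{(1)}\cdots\rho^{(i)}\le2^{-i},\qquad \Pi_0=\epsilon_0=1 .$$

By (7),

$$\epsilon_i-\Pi_i=\sum_{l=1}^i\frac{\epsilon_i}{\epsilon_l}\,\Pi_{l-1}\big(\rho^{(l)}-X^{(l)}\big)\succeq0 .$$

In particular, $2-\sum_{i=1}^j\Pi_{i-1}\succeq0$. Every summand on the right side of the identity

$$\begin{aligned}\beta+ca+\epsilon_j={}&\sum_{i=1}^j\Pi_{i-1}\Big[\beta\big(1-X^{(i)}\big)+\frac c2a\Big]+\frac c2a\Big(2-\sum_{i=1}^j\Pi_{i-1}\Big)\\&+(\beta+1)\Pi_j+(\epsilon_j-\Pi_j)\end{aligned}$$

is thus $\succeq0$. After expansion, each product consists of one $\Pi_i$ and factors whose total cost is bounded independently of $j$.

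By Lemma 3, there is an unbiased estimator $T\ge-c_0\epsilon_j/2$. For some $n_1$ independent of $j$, it costs at most as much as $\Pi_j$, plus $n_1$ bags of each size and $n_1q/p$ negative instances.

**Step 3: counting.** Suppose that $m\ge qN/p$ and that every $n_r\ge n_1$. Use

$$j_r=\Big\lfloor\frac{n_r-n_1}{k+C_3}\Big\rfloor$$

copies of $X_r$. The estimator then reads at most $n_r$ bags of size $r$ and at most $qN/p$ negative instances. By (6),

$$\delta\le\frac{c_0}2\prod_r\rho_r^{\,j_r}\le C\Lambda^{-(1-\eta)N}.$$

If $m<qN/p$, discard positive bags one at a time, keeping at least $n_1$ of each size, until at most $pm/q$ of their instances remain. For large $m$ this is possible, and it leaves at least $pm/q-\max\mathcal S$ instances. The previous bound applied to this subsample proves the first claim.

The second claim follows from Theorem 1(b), since $\eta$ is arbitrary. ∎
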